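\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts}

\begin{document}

\title{How Much Integrability Do Chiral Bosonic Replicas Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Osipov and Kanzieper recovered the microscopic spectral density of the chiral
Gaussian unitary ensemble from a nonlinear differential equation for the bosonic
replica partition function. We give a short proof of their result. For any number
$n\ge1$ of replicas and any topological charge $\nu\ge0$, the equation follows by
induction from the Toda recursion and Bessel's equation. The replica limit is
defined, as in their work, by letting $n$ be real in the equation and in its boundary
conditions, of which the one at the origin is proved for $n\le\nu+1$. We show that
this prescription has a unique outcome, the exact density.
\end{abstract}

\maketitle

{\it Introduction.}---Whether replicas can see the nonperturbative features of random
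matrix spectra was long in doubt \cite{VZ-1985}. For fermionic replicas, Kanzieper
\cite{K-2002} obtained exact answers by taking the replica limit in a Painlev\'e
equation. Bosonic replicas had appeared to fail for the chiral Gaussian unitary
ensemble (chGUE) \cite{DV-2001}, until Osipov and Kanzieper \cite{OK-2007} found a
third order equation for the bosonic partition function and extracted from it the
known microscopic density \cite{VZ-1993}.

The substance of that result is the differential equation, which has been reached in
several ways. The original derivation, also pursued by Mezzadri and Simm
\cite{MS-2013}, introduces infinitely many couplings and removes them again with the
Kadomtsev-Petviashvili equation and the Virasoro constraints. Dai, Forrester, and Xu
\cite{DFX-2019}, following Refs.~\cite{O-1987,FW-2002}, start from the Hamiltonian
form of Painlev\'e III, build a Toda sequence from its B\"acklund transformations,
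and identify that sequence with the matrix integrals. The most elementary derivation
known to us is due to Chen and Its \cite{CI-2010}, who also give a Riemann-Hilbert
proof. It requires orthogonal polynomials, their ladder operators and compatibility
conditions, and evolution equations for two auxiliary integrals. The density alone
was obtained very quickly from the Toda equation by Splittorff and Verbaarschot
\cite{SV-2003}. Their replica limit, however, takes a {\it fermionic} partition
function as one of its inputs, so it does not test bosonic replicas on their own.

In this Letter we prove the result of Ref.~\cite{OK-2007} using only the partition
functions themselves and their derivatives. The point is that {\it the Toda recursion
carries Bessel's equation from one replica to any number of them}. This is expressed
by the two identities (\ref{stepA}) and (\ref{stepB}), each checked by a single
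differentiation. The only outside facts used are the determinant identities of
Andr\'eief and Jacobi and textbook properties of Bessel functions \cite{DLMF}.

{\it What the replica limit means and what has to be proved.}---Let $Z_n(\omega)$ be
the partition function of $n$ bosonic replicas at spectral parameter $\omega$, and put
$h_n=Z_n'/Z_n$, the prime denoting $\partial_\omega$. One seeks the Green function and
the spectral density in the form
\begin{equation}\label{limit}
 G(\omega)=-\lim_{n\to0}\frac{h_n(\omega)}{n},\qquad
 \varrho(\omega)=\frac1\pi\,{\rm Re}\,G(i\omega+0).
\end{equation}
The $\sigma$ model defines $Z_n$ only for integer $n$, so the limit needs a
prescription. That of Refs.~\cite{K-2002,OK-2007} is to find a differential equation
and boundary conditions for $h_n$, regard $n$ in them as real, insert
$h_n=-nG+O(n^2)$, and retain the terms of first order in $n$.

We adopt the same definition. As in Ref.~\cite{OK-2007}, it is part of the statement,
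and no claim is made that the integer values of $n$ fix a continuation by themselves.
Three things must then be proved: the differential equation, the boundary conditions,
and the fact that the resulting linear problem for $G$ has exactly one solution, whose
density is the correct one.

{\it From one replica to many.}---The differential equation can be derived without
reference to an integral. Let $Z_0=1,Z_1,Z_2,\dots$ be analytic in ${\rm Re}\,\omega>0$
and not identically zero. Assume that they obey the Toda recursion
\begin{equation}\label{toda}
 (\omega h_n)'=c_n\,\omega\,\frac{Z_{n+1}Z_{n-1}}{Z_n^2},\qquad n\ge1,
\end{equation}
with constants $c_n\ne0$, and that $Z_1$ solves the modified Bessel equation
\begin{equation}\label{bessel}
 (\omega\partial_\omega)^2f=(\omega^2+\nu^2)f .
\end{equation}
All identities in this section are between meromorphic functions. Set
\begin{equation}\label{defs}
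 H_n=h_n+\frac{n^2}{2\omega},\qquad Y_n=(\omega H_n)',\qquad
 v_n=H_{n+1}-H_n,\qquad V=1+\frac{\nu^2-1/4}{\omega^2}.
\end{equation}
Then $H_0=Y_0=0$. For $n\ge1$, $Y_n$ is the left side of Eq.~(\ref{toda}), so
$Y_n\not\equiv0$. The logarithmic derivative of Eq.~(\ref{toda}) and the definition of
$v_n$ give
\begin{equation}\label{flow}
 Y_n'=Y_n(v_n-v_{n-1}),\qquad (\omega v_n)'=Y_{n+1}-Y_n .
\end{equation}
With $v_{-1}=0$, both relations hold for all $n\ge0$. The argument has two parts,
(i) an induction and (ii) an elimination.

(i) We claim that
\begin{equation}\label{AB}
 A_n=H_{n+1}'+H_n'+v_n^2-V\qquad\text{and}\qquad B_n=Y_n(v_n+v_{n-1})-2n
\end{equation}
vanish for all $n\ge0$. Since $(\omega^2H_n')'=\omega Y_n'$ and $(\omega^2V)'=2\omega$,
Eq.~(\ref{flow}) yields, for $n\ge0$,
\begin{equation}\label{stepA}
 \omega^{-1}(\omega^2A_n)'=Y_{n+1}'+Y_n'+2v_n(Y_{n+1}-Y_n)-2=B_{n+1}-B_n .
\end{equation}
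For $n\ge1$ it also yields
\begin{equation}\label{stepB}
 B_n'=Y_n\left[(v_n+v_{n-1})'+v_n^2-v_{n-1}^2\right]=Y_n\,(A_n-A_{n-1}).
\end{equation}
Clearly $B_0=0$. With $p=\sqrt\omega\,Z_1$ we have $A_0=p''/p-V$, which vanishes by
Eq.~(\ref{bessel}). If $A_n=B_n=0$, then Eq.~(\ref{stepA}) gives $B_{n+1}=0$, and
Eq.~(\ref{stepB}) at $n+1$ gives $A_{n+1}=0$. This proves the claim.

Both relations are of a classical type: $A_n=0$ describes a Darboux-Crum chain at one
fixed energy \cite{C-1955}, and $B_n=0$ is a Burchnall-Chaundy recursion
\cite{BC-1930}. The idea of drawing such relations algebraically out of a Toda
recursion appears in work on the special polynomials of Painlev\'e II and IV
\cite{FOU-2000}. The summation that comes next parallels the sum rule of the ladder
operator method \cite{CI-2010}.

(ii) For $k\ge1$, Eq.~(\ref{flow}) and $B_k=0$ imply
\begin{equation*}
 Y_k(Y_{k+1}-Y_{k-1})=Y_k\,(2k\omega/Y_k)'=2k-2k\omega\,(v_k-v_{k-1}).
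\end{equation*}
Sum over $k=1,\dots,n$ and use $v_0+\dots+v_{n-1}=H_n$. Dropping the index $n$ from
$H_n$, $Y_n$, and $v_n$, we obtain the first of the three relations
\begin{align}
 YY_{n+1}+2n\omega v&=n(n+1)+2\omega H,\label{r1}\\
 \omega v^2-v+Y_{n+1}&=\omega V+2H-Y,\label{r2}\\
 Y'&=2Yv-2n.\label{r3}
\end{align}
The second is $\omega A_n=0$, rewritten with $\omega H_k'=Y_k-H_k$. The third combines
$B_n=0$ with Eq.~(\ref{flow}). Now multiply Eq.~(\ref{r3}) by $\omega$, differentiate,
and subtract $2Y'$:
\begin{align*}
 \omega Y''-Y'&=2(\omega v-1)(2Yv-2n)+2Y(Y_{n+1}-Y)-2n\\
 &=4Y\,(\omega v^2-v+Y_{n+1})-2\,(YY_{n+1}+2n\omega v)-2Y^2+2n .
\end{align*}
The two brackets in the last line are the left sides of Eqs.~(\ref{r2}) and
(\ref{r1}). Hence
\begin{equation}\label{compact}
 \omega Y''-Y'+6Y^2=4(\omega V+2H)Y-4\omega H-2n^2 .
\end{equation}
Substituting $H=h_n+n^2/(2\omega)$ and $Y=h_n+\omega h_n'$ and dividing by $\omega^2$,
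we find that {\it under the assumptions of this section, for every integer $n\ge1$,}
\begin{multline}\label{ode}
 h_n'''+\frac2\omega\,h_n''-\left(4+\frac{1+4(n^2+\nu^2)}{\omega^2}\right)h_n'+6(h_n')^2\\
 +\frac{1-4(n^2+\nu^2)}{\omega^3}\,h_n-\frac2{\omega^2}\,h_n^2
 +\frac4\omega\,h_nh_n'+\frac{4n^2}{\omega^2}=0 .
\end{multline}
This is the equation of Ref.~\cite{OK-2007}.

Its reduction to Painlev\'e III, though not needed below, is contained in the same
three relations. Eliminating $Y_{n+1}$ and $v$ from Eqs.~(\ref{r1})--(\ref{r3}) without
differentiating leaves
\begin{equation*}
 \tfrac14\,\omega (Y')^2-\tfrac12\,YY'=Y^2(\omega V+2H-Y)-Y(n^2+2\omega H)+n^2\omega .
\end{equation*}
In terms of $t=\omega^2$ and $\sigma=t/4-\nu^2/2-\omega h_n/2$, this is the standard
$\sigma$ form \cite{FW-2002,DFX-2019}
\begin{equation*}
 (t\sigma_{tt})^2-(n^2-\nu^2)\sigma_t^2+\sigma_t(4\sigma_t-1)(\sigma-t\sigma_t)=\nu^2/16 .
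\end{equation*}

{\it Bosonic replicas for the chiral GUE.}---In the microscopic limit, $n$ bosonic
replicas of the chGUE with topological charge $\nu$ are described by the integral of
$\det^{\nu-n}Q\,\exp[-\frac\omega2{\rm Tr}(Q+Q^{-1})]$ over positive definite Hermitian
$n\times n$ matrices \cite{DV-2001,F-2002}. This $\sigma$ model is the starting point of
Ref.~\cite{OK-2007}, and ours. Up to a constant that does not affect $h_n$, it equals
\begin{equation}\label{Z}
 Z_n(\omega)=\frac1{n!}\int_{{\mathbb R}_+^n}\Delta^2(\lambda)\prod_{l=1}^n
 \lambda_l^{\nu-n}\,e^{-\frac\omega2(\lambda_l+1/\lambda_l)}\,d\lambda_l ,
\end{equation}
where $\Delta(\lambda)=\prod_{j<k}(\lambda_k-\lambda_j)$. We allow any real $\nu\ge0$.
The $Z_n$ are analytic for ${\rm Re}\,\omega>0$ and positive for $\omega>0$, and
$Z_1=2K_\nu$ solves Eq.~(\ref{bessel}).

The Toda recursion for these integrals is known \cite{SV-2003}, and we include the
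standard argument. For $a,b>0$ let
\begin{equation*}
 F=\int_0^\infty\lambda^{\nu-1}e^{-a\lambda-b/\lambda}\,d\lambda,\qquad
 \tau_n=\det\left[\partial_a^j\partial_b^kF\right]_{j,k=0}^{n-1},\qquad \tau_0=1 .
\end{equation*}
Andr\'eief's identity reads
$\det[\int f_jg_k\,d\mu]=\frac1{n!}\int\det[f_j(\lambda_l)]\det[g_k(\lambda_l)]\prod_l d\mu(\lambda_l)$.
Here $f_j=(-\lambda)^j$ and $g_k=(-\lambda)^{-k}$, so the product of the two
determinants is $(-1)^{n(n-1)/2}\Delta^2(\lambda)\prod_l\lambda_l^{1-n}$. Rescaling each
$\lambda_l$ by $\sqrt{b/a}$ gives
\begin{equation}\label{tauZ}
 \tau_n=(-1)^{n(n-1)/2}\,(b/a)^{n\nu/2}\,Z_n(\omega),\qquad\omega=2\sqrt{ab}.
\end{equation}
Jacobi's identity reads $D\,D^{rs}_{rs}=D^r_rD^s_s-D^r_sD^s_r$, where upper and lower
indices mark rows and columns deleted from a determinant $D$. Take $D=\tau_{n+1}$ and
let $r,s$ be its last two indices. When $\partial_a$ or $\partial_b$ acts on $\tau_n$,
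only the last row or column contributes, since differentiating any other duplicates
its neighbour. The identity thus becomes
\begin{equation*}
 \tau_{n+1}\tau_{n-1}=\tau_n\,\partial_a\partial_b\tau_n-\partial_a\tau_n\,\partial_b\tau_n
 =\tau_n^2\,\partial_a\partial_b\log|\tau_n| .
\end{equation*}
The operator $\partial_a\partial_b$ annihilates $\log(b/a)$ and acts on functions of
$\omega$ as $\omega^{-1}\partial_\omega\,\omega\,\partial_\omega$. So Eq.~(\ref{toda})
holds with $c_n=-1$ for $\omega>0$, and by analyticity in the half-plane. Equation
(\ref{ode}) is therefore proved for the integrals (\ref{Z}).

Next come the boundary conditions on the positive axis,
\begin{align}
 h_n&=-n-\frac{n^2}{2\omega}+O(\omega^{-2})&&(\omega\to\infty,\ \ n\ge1),\label{bcinf}\\
 \omega h_n&\to-n\nu&&(\omega\to0,\ \ 1\le n\le\nu+1).\label{bc0}
\end{align}
The first says that $H_n=-n+O(\omega^{-2})$. For $n=0,1$ this holds, with a full
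asymptotic series in $1/\omega$ that may be differentiated termwise, by the expansion
of $K_\nu$. The recursion $H_{n+1}=2H_n-H_{n-1}+Y_n'/Y_n$ preserves the property,
because $Y_n=-n+O(\omega^{-2})$ and $Y_n'=O(\omega^{-3})$.

For the second, Eq.~(\ref{toda}) shows that $\omega h_n$ is monotone. It thus has a
finite or infinite limit at the origin, equal to that of $\log Z_n/\log\omega$ by
l'H\^opital's rule. By Eq.~(\ref{tauZ}), $(\omega/2)^{n\nu}Z_n$ is the integral
(\ref{Z}) with the exponentials replaced by $e^{-\lambda_l-\omega^2/(4\lambda_l)}$. This
integral increases as $\omega\downarrow0$. For $\nu-n\ge-1$ it is $O(|\log\omega|^n)$,
as one sees by expanding $\Delta^2$ into monomials. Equation (\ref{bc0}) follows.

Reference \cite{OK-2007} quotes Eq.~(\ref{bc0}) with no restriction on $n$, but one is
needed: for $\nu=0$ we have $Z_2=4(K_1^2-K_0^2)$ and $\omega h_2\to-2$. The range
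$n\le\nu+1$ always contains the interval $0\le n\le1$, so it is the one relevant to
the replica limit.

It remains to take that limit. With $S=\omega G$, the terms of first order in $n$ in
Eqs.~(\ref{compact}), (\ref{bcinf}), and (\ref{bc0}) are
\begin{equation}\label{lin}
 \omega S'''-S''=4\omega VS'-4S,\qquad
 S=\omega+O(\omega^{-1})\ \ (\omega\to\infty),\qquad S(0^+)=\nu .
\end{equation}
For two solutions $f,g$ of Eq.~(\ref{bessel}), put
$S_{fg}=(\omega^2+\nu^2)fg-\omega^2f'g'$. Bessel's equation gives
\begin{equation*}
 S_{fg}'=2\omega fg,\qquad
 \omega S_{fg}'''-S_{fg}''=2(\omega\partial_\omega)^2(fg)-2fg=8\omega^2Vfg-4S_{fg},
\end{equation*}
so $S_{fg}$ solves the differential equation in (\ref{lin}). Since $I_\nu^2$,
$I_\nu K_\nu$, and $K_\nu^2$ are linearly independent, $S_{II}$, $S_{IK}$, and $S_{KK}$
form a basis of its solutions.

The function $S_{IK}$ meets both boundary conditions. At infinity, $I_\nu K_\nu$ and
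$-I_\nu'K_\nu'$ both equal $1/(2\omega)+O(\omega^{-3})$. At the origin,
$(\omega^2+\nu^2)I_\nu K_\nu$ and $-\omega^2I_\nu'K_\nu'$ both tend to $\nu/2$. Nothing
can be added to it: $S_{II}$ grows exponentially, while
$S_{KK}=-2\int_\omega^\infty xK_\nu^2(x)\,dx$ decays at infinity and stays away from
zero at the origin. Hence $S=S_{IK}$, that is,
\begin{equation}\label{G}
 G(\omega)=\frac\nu\omega+2\omega\int_0^1u\,I_\nu(u\omega)K_\nu(u\omega)\,du .
\end{equation}
The last term is analytic for ${\rm Re}\,\omega>0$ and continuous up to the imaginary
axis. For $x>0$ one has ${\rm Im}\,[I_\nu(ix)K_\nu(ix)]=-\frac\pi2J_\nu^2(x)$. Equation
(\ref{limit}) and Lommel's integral then give an even density which, for $\omega\ge0$,
reads
\begin{equation}\label{rho}
 \varrho(\omega)=\nu\,\delta(\omega)+\omega\int_0^1uJ_\nu^2(u\omega)\,du
 =\nu\,\delta(\omega)+\frac\omega2\left[J_\nu^2(\omega)-J_{\nu-1}(\omega)J_{\nu+1}(\omega)\right].
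\end{equation}

We have proved the following. {\it For real $\nu\ge0$ and integer $n\ge1$, the
logarithmic derivative of the bosonic partition function (\ref{Z}) satisfies
Eqs.~(\ref{ode}) and (\ref{bcinf}), and also Eq.~(\ref{bc0}) if $n\le\nu+1$. The replica
limit (\ref{lin}) of these equations has exactly one solution, given by Eq.~(\ref{G}),
and its density is Eq.~(\ref{rho}).} For integer $\nu$ this is the exact microscopic
density of the chGUE \cite{VZ-1993}. No fermionic partition function was used: $I_\nu$
entered only as the second solution of the equation obeyed by a single bosonic replica.

\end{document}
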